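\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assm}[thm]{Assumption}
\newtheorem{examp}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pto}{\overset{\mathrm{P}}{\rightarrow}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{\textit{#1}}\ }

\title{Asymptotics of the AI-Augmented Estimator:\\ A Newton-step Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AI-augmented estimator of Wang, Zhang and Zhang combines a small sample of human choices with a large sample of machine-generated choices to fit a possibly misspecified multinomial logit model. Their main theorem states that it is consistent and asymptotically normal. We give a short, self-contained proof. An elementary inequality, valid wherever the estimator lies, compares the estimation error with one Newton step from the target. A variance calculation then describes that step, and both conclusions follow from the resulting expansion. The proof needs no uniform law of large numbers, argmax theorem, fixed-point theorem or third derivative. It also settles when the target exists: the original assumptions suffice with two or more products, but not with one.
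\end{abstract}

\section{Introduction}

Large language models can answer conjoint surveys cheaply, but they do not answer as people do. \citet{wzz} correct the discrepancy in two stages. From a small human sample they learn the distribution of the human choice given the product features and the machine's choice. They then fit a multinomial logit (MNL) model to the predicted choice probabilities on a large sample that has only machine labels. The result is the \emph{AI-augmented estimator} (AAE). Their Theorem 4.3 shows that it converges to the best MNL approximation of human behavior and gives its normal limit.

Their proof takes the classical route. It establishes uniform convergence of the objective, uses concavity to confine the estimator to a small ball, and then expands the first-order condition, with further convergence arguments for the derivatives at random intermediate points. Five lemmas support these steps. General results on convex minimization can shorten the text, but they move the confinement argument into a cited theorem. This raises a question: \emph{Can the estimator be linearized directly, without first showing that it is near its target?} It can, and we make two contributions.

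\head{One expansion for both conclusions.}
Let $h$ be the estimation error, and let $S$ and $-H$ be the gradient and Hessian of the sample objective at the target. If the features have norm at most $B$, then
\[
\|h-H^{-1}S\|\;\le\;\frac{2B\|S\|}{\lambda_{\min}(H)}\,\|h\| ,
\]
however large $h$ may be. The proof bounds an averaged Hessian between two multiples of $H$ and inverts the bounds. The factor in front of $\|h\|$ does not involve the estimator, so only the sample averages $S$ and $H$ remain to be studied.

\head{The theorem under its stated assumptions.}
The original argument draws on two conditions that its theorem does not list: a lower bound on the probability of the outside option, and continuity of the first-stage gradient. Our proof never uses the second. It uses the first only to ensure that the target exists when there is a single product, where some extra condition is unavoidable.

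\medskip
Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the results and compares the proof with the alternatives. Section~\ref{sec:end} concludes. The complete proof of the theorem is in Appendix~\ref{app:main}.

\section{Literature}\label{sec:lit}

Three lines of work bear on the argument.

\head{Inference with AI-generated data.}
The estimator and the theorem are due to \citet{wzz}, and theirs is the only proof of the theorem that we know of. Prediction-powered inference \citep{ppi}, generative augmented inference \citep{gai} and distribution-aligned M-estimation \citep{fan} pursue the same goal with different estimators, which keep the human labels in the final estimating equation.

\head{Convex and two-stage estimation.}
Existence of logit estimates in the absence of separation goes back to \citet{mcfadden}. Averaging the Hessian along a segment is a standard step for generalized linear models \citep[e.g.,][]{fk}, and \citet{nm} give the general theory of two-stage estimators. \citet{hp} show that convexity can deliver consistency and normality together. We handle the first stage by conditioning on it and computing a variance. This is the usual sample-splitting argument \citep[e.g.,][]{dml}.

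\head{Self-concordance and Newton's method.}
The closest work is that of \citet{bach}, who analyzes logistic regression through one Newton step from the target. The Hessian comparison \eqref{eq:compare} below is of the form given in his Proposition 1; see \citet{std} for integrated versions and existence criteria. We derive it by writing a variance as a minimum, a device familiar from the perturbation argument of \citet{hs}. Our Proposition~\ref{prop:newton} is a close relative of Proposition 2 of \citet{bach} and Theorem 3.1 of \citet{kuchi}. Both of those results assume a small Newton step and place the optimizer in a small neighborhood. What we add is the observation that inverting the Hessian bounds gives the linearization immediately, and the short proof of the theorem that results.

\section{Model and the AI-augmented Estimator}\label{sec:model}

This section recalls the framework of \citet{wzz}. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

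\subsection{Setup}

Let $\K=\{1,\dots,k\}$ index the products and let $\K^+=\K\cup\{0\}$ include the outside option. The vector $x\in\R^{dk}$ stacks the features $x_{(1)},\dots,x_{(k)}\in\R^d$, and we put $x_{(0)}=0$. The human choice is $y\in\K^+$ and the AI-generated choice is $z\in\K^+$. The \emph{primary data} are $m$ i.i.d.\ copies of $(x,y,z)$. The \emph{auxiliary data} are $n$ i.i.d.\ copies of $(x,z)$, independent of the primary data. We write $\E_n$ for the average over the auxiliary data.

The first-stage model consists of functions $g_j(x,z;\theta)$, $\theta\in\R^q$, with $|g_j|\le1$ and $\sum_{j\in\K^+}g_j=1$. It is correctly specified: $\Prob(y=j\mid x,z)=g_j(x,z;\theta^*)$ for some $\theta^*$. The MNL model
\[
\sigma_j(x;\beta)=\frac{\exp(x_{(j)}^\top\beta)}{\sum_{\ell\in\K^+}\exp(x_{(\ell)}^\top\beta)},\qquad j\in\K^+,
\]
may be misspecified. The target is the best-in-class parameter
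\begin{equation}\label{eq:target}
\beta^*\in\operatorname*{arg\,min}_{\beta\in\R^d}\;
\E\Big[\mathsf{KL}\big(\Prob(y=\cdot\mid x)\,\big|\,\sigma(x;\beta)\big)\Big].
\end{equation}

\subsection{Estimation in Two Stages}

\begin{mdframed}
\underline{\textsc{The AI-Augmented Estimator}}

\noindent\textbf{Step 1.} Compute an estimate $\hat\theta$ of $\theta^*$ from the primary data.

\noindent\textbf{Step 2.} Let $\hat\beta$ maximize, over $\beta\in\R^d$,
\begin{equation}\label{eq:aae}
\widehat Q(\beta)=\E_n\Big[\sum_{j\in\K^+}g_j(x,z;\hat\theta)\log\sigma_j(x;\beta)\Big].
\end{equation}
\end{mdframed}

If there is no maximizer, $\hat\beta$ is defined arbitrarily. Write the mean features of the chosen option under the two models as
\[
\bar x(\beta)=\sum_{j\in\K}\sigma_j(x;\beta)\,x_{(j)},
\qquad
G(\theta)=\sum_{j\in\K}g_j(x,z;\theta)\,x_{(j)},
\]
and let $A(x;\beta)=\sum_{j\in\K}\sigma_j(x;\beta)x_{(j)}x_{(j)}^\top-\bar x(\beta)\bar x(\beta)^\top$. Differentiation gives $\nabla_\beta\log\sigma_j=x_{(j)}-\bar x(\beta)$ and $\nabla_\beta^2\log\sigma_j=-A(x;\beta)$. Hence
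\begin{equation}\label{eq:deriv}
\nabla\widehat Q(\beta)=\E_n\big[G(\hat\theta)-\bar x(\beta)\big],
\qquad
\nabla^2\widehat Q(\beta)=-\E_nA(x;\beta).
\end{equation}
The matrix $A(x;\beta)$ is the covariance of $x_{(j)}$ when $j$ is drawn from $\sigma(x;\beta)$. Thus, for $u\in\R^d$,
\begin{equation}\label{eq:var}
u^\top A(x;\beta)u=\min_{b\in\R}\sum_{j\in\K^+}\sigma_j(x;\beta)\,(u^\top x_{(j)}-b)^2 .
\end{equation}

\section{Theoretical Properties of the Estimator}\label{sec:theory}

We state the theorem first, followed by the finite-sample inequality on which its proof rests.

\subsection{Asymptotic Analysis}

The assumptions are those of \citet{wzz}. All limits are taken as $m,n\to\infty$.

\begin{assm}[Conditions for Consistency]\label{as:1}\leavevmode
\begin{itemize}
\item[(i)] The vector $x$ lies in a bounded set, $\E[xx^\top]\succ0$, and there is $c>0$ with $\Prob(y=j\mid x)\ge c$ for every $j\in\K$.
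\item[(ii)] $\hat\theta\pto\theta^*$.
\item[(iii)] Each $g_j(x,z;\theta)$ is continuous in $\theta$.
\end{itemize}
\end{assm}

\begin{assm}[Conditions for Asymptotic Normality]\label{as:2}\leavevmode
\begin{itemize}
\item[(i)] $\sqrt m(\hat\theta-\theta^*)\rightsquigarrow N(0,\Lambda)$.
\item[(ii)] $n/m\to\rho\in(0,\infty)$.
\item[(iii)] For $j\in\K$, the function $g_j(x,z;\theta)$ is differentiable in $\theta$, and $\E\sup_{\theta\in\mathcal N}\|\nabla_\theta g_j(x,z;\theta)\|<\infty$ for some neighborhood $\mathcal N$ of $\theta^*$.
\end{itemize}
\end{assm}

Define
\[
\xi=G(\theta^*)-\bar x(\beta^*)=\sum_{j\in\K}\big(g_j(x,z;\theta^*)-\sigma_j(x;\beta^*)\big)x_{(j)},
\]
and let $\dot G=\sum_{j\in\K}x_{(j)}\nabla_\theta g_j(x,z;\theta^*)^\top$ be the Jacobian of $G$ at $\theta^*$. Put
\[
\Omega=\E A(x;\beta^*),\qquad J=\E[\xi\xi^\top],\qquad \Gamma=\E\dot G .
\]
\citet{wzz} write $\Gamma$ as $\E\sum_{j\in\K^+}(x_{(j)}-\bar x(\beta^*))\nabla_\theta g_j^\top$. This is the same matrix, because $\sum_{j\in\K^+}\nabla_\theta g_j=0$.

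\begin{thm}[Consistency and Asymptotic Normality; Wang, Zhang and Zhang]\label{thm:main}
Let Assumption~\ref{as:1} hold. Problem \eqref{eq:target} has at most one solution. It has one if $k\ge2$, and also if $k=1$ and $\Prob(y=0\mid x)\ge c$. Whenever the solution $\beta^*$ exists, the following hold.
\begin{itemize}
\item[(i)] With probability tending to one, $\widehat Q$ has a unique maximizer. Moreover, $\hat\beta\pto\beta^*$.
\item[(ii)] If Assumption~\ref{as:2} also holds, then\footnote{The original display has $1/n$ in front of the sum. This is a misprint for $1/\sqrt n$, as the term $J$ in the limit shows.}
\begin{align*}
\sqrt n(\hat\beta-\beta^*)
&=\Omega^{-1}\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi_i+\sqrt{\frac nm}\;\Gamma\sqrt m(\hat\theta-\theta^*)\Big)+\oP(1)\\
&\rightsquigarrow N\big(0,\;\Omega^{-1}(J+\rho\,\Gamma\Lambda\Gamma^\top)\Omega^{-1}\big).
\end{align*}
\end{itemize}
\end{thm}

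The theorem covers every case in which the target of the original statement is defined. The qualification about existence for $k=1$ cannot be dropped.

\begin{examp}[A Single Product That Is Always Chosen]\upshape
Take $k=d=1$, $x\equiv1$, $y\equiv1$, $g_1\equiv1$ and $\hat\theta=\theta^*$. Both assumptions hold when $n=m$. The objective in \eqref{eq:target} is $\log(1+e^{-\beta})$, which has no minimizer.
\end{examp}

\subsection{Finite Sample Analysis}

The next statement is deterministic. It holds for every value of $\hat\theta$ and every reference point $\beta_0$.

\begin{prop}[Global Newton-step Inequality]\label{prop:newton}
Suppose that $\|x_{(j)}\|\le B$ for every option in the auxiliary data. Fix $\beta_0\in\R^d$, and put $S=\nabla\widehat Q(\beta_0)$ and $H=\E_nA(x;\beta_0)$. Suppose that $\lambda=\lambda_{\min}(H)>0$, and let $\kappa=2B\|S\|/\lambda$. Then every maximizer $\hat\beta$ of $\widehat Q$ satisfies
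\begin{equation}\label{eq:newton}
\|\hat\beta-\beta_0-H^{-1}S\|\;\le\;\kappa\,\|\hat\beta-\beta_0\| .
\end{equation}
If $\kappa<1$, there is exactly one maximizer.
\end{prop}

At $\beta_0=\beta^*$, Assumption~\ref{as:1} alone gives $\kappa\pto0$ and
\begin{equation}\label{eq:master}
\hat\beta-\beta^*=\Omega^{-1}S+\oP(\|S\|),
\qquad
S=\E_n\xi+\mu(\hat\theta)+\oP(n^{-1/2}),
\end{equation}
where $\mu(\theta)=\E[G(\theta)-G(\theta^*)]$ is a nonrandom function. Consistency then follows from the continuity of $\mu$ at $\theta^*$, and normality from its differentiability there.

\subsection{Value of the Global Inequality}

Table~\ref{tab:compare} compares our argument with the original one and with the shortest alternatives that we can assemble from the literature. Each route must identify the target and analyze the score $S$. The table lists what each needs in order to pass from the score to the estimator.

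\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\caption{Passing from the Score to the Estimator}\label{tab:compare}
\begin{tabular}{p{42mm}p{110mm}}
\hline\hline
\textbf{Route}&\textbf{Ingredients}\\\hline
\citet{wzz}&Uniform convergence of the objective; a separation and concavity argument; convergence of derivatives at random intermediate points.\\
\citet{hp}&The theorem that pointwise convergence of random convex functions is locally uniform; a lemma on nearness of minimizers; an application at a second scale for part (i), where $\hat\theta$ has no rate.\\
\citet{bach}&A third-derivative inequality; Taylor bounds derived from it; a bound locating the optimizer; a bound on the Newton decrement after one step.\\
\citet{kuchi}&A Hessian comparison; a contraction on a small ball; the Banach fixed-point theorem; a remainder estimate on that ball.\\
This paper&A Hessian comparison, read off from \eqref{eq:var}; inversion of a matrix inequality.\\
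\hline\hline
\end{tabular}
\end{table}

The general results in the middle three rows apply to many more problems than ours. For the present theorem, their work is done by Proposition~\ref{prop:newton}, which we prove from first principles. The first stage is also simpler here than in the original proof. We take its expectation before differentiating, so no sample average of derivatives of $g$ appears.

\subsection{Additional Discussions}

We add two remarks. First, the ratio $n/m$ enters only in the last step of the proof. If $n/m\to\infty$, which is natural when machine labels are cheap, then \eqref{eq:linear} gives $\sqrt m(\hat\beta-\beta^*)\rightsquigarrow N(0,\Omega^{-1}\Gamma\Lambda\Gamma^\top\Omega^{-1})$.

Second, a footnote in \citet{wzz} allows the second stage to be solved approximately. The next result supplies a tolerance for each part of the theorem.

\begin{prop}[Approximate Maximizers]\label{prop:approx}
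Theorem~\ref{thm:main} extends to any $\tilde\beta$ with $\widehat Q(\tilde\beta)\ge\sup\widehat Q-\varepsilon$ as follows. Consistency holds if $\varepsilon=\oP(1)$, and part (ii) holds if $\varepsilon=\oP(1/n)$. The condition $\varepsilon=\oP(1)$ does not suffice for part (ii).
\end{prop}

\section{General Discussion}\label{sec:end}

The large-sample behavior of the AAE rests on two features of the model. The Hessian of the MNL objective is a covariance that does not depend on the labels and changes by a controlled factor when $\beta$ moves. The first stage enters only through the gradient and is independent of the auxiliary data. The first feature reduces the estimator to its score, and the second reduces the score to an i.i.d.\ average plus a fixed function of $\hat\theta$. Because Proposition~\ref{prop:newton} is deterministic, other first stages, including nonparametric ones, would require only a new analysis of the score.

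\appendix
\section{Supporting Arguments for Section~\ref{sec:theory}}

\subsection{Proofs of Main Results}\label{app:main}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Choose $B$ with $\|x_{(j)}\|\le B$ almost surely for all $j$.

\medskip\noindent\emph{The target.}
Up to a finite constant, the objective in \eqref{eq:target} is $F(\beta)=-\E\log\sigma_y(x;\beta)$. Since $x$ is bounded, we may differentiate under the expectation, and $\nabla^2F(\beta)=\E A(x;\beta)$. For $u\ne0$ and distinct $j,\ell\in\K^+$, the variable $u^\top(x_{(j)}-x_{(\ell)})$ is a nonzero linear form in $x$. It is not almost surely zero, because $\E[xx^\top]\succ0$. By \eqref{eq:var}, $\E A(x;\beta)\succ0$ for every $\beta$, so $F$ has at most one minimizer.

Under either existence condition, two distinct options $j,\ell$ have conditional probability at least $c$. Since every $-\log\sigma_j$ is nonnegative,
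\[
F(\beta)\;\ge\;c\,\E[-\log\sigma_j-\log\sigma_\ell]\;\ge\;c\,\E|\log\sigma_j-\log\sigma_\ell|\;=\;c\,\E\big|\beta^\top(x_{(j)}-x_{(\ell)})\big| .
\]
The right side is a norm of $\beta$, so $F$ attains its minimum.

From now on, let $\beta^*$ exist. Since $\E[x_{(y)}\mid x,z]=G(\theta^*)$, the condition $\nabla F(\beta^*)=0$ reads $\E\xi=0$.

\medskip\noindent\emph{The score.}
For nonrandom $\theta$, put $\Delta(\theta)=G(\theta)-G(\theta^*)$, $\mu(\theta)=\E\Delta(\theta)$ and $v(\theta)=\E\|\Delta(\theta)\|^2$. We have $\|\Delta\|\le2kB$, so bounded convergence gives $\|\mu(\theta)\|^2\le v(\theta)\to0$ as $\theta\to\theta^*$. By \eqref{eq:deriv}, $S=\nabla\widehat Q(\beta^*)=\E_n\xi+\E_n\Delta(\hat\theta)$. Moreover,
\[
n\,\E\big\|\E_n\Delta(\hat\theta)-\mu(\hat\theta)\big\|^2\;\overset{\text{(a)}}{\le}\;\E\,v(\hat\theta)\;\overset{\text{(b)}}{\longrightarrow}\;0 .
\]
Here (a) holds because, given $\hat\theta$, the $n$ summands are i.i.d.\ with mean $\mu(\hat\theta)$, and (b) holds because $v(\hat\theta)$ is bounded and tends to zero in probability. This proves the second equation in \eqref{eq:master}. In particular, $S\pto0$.

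\medskip\noindent\emph{Part (i).}
Apply Proposition~\ref{prop:newton}, proved below, with $\beta_0=\beta^*$. The law of large numbers gives $H\pto\Omega\succ0$, so $\kappa\pto0$. When $\kappa\le1/2$, there is a unique maximizer, and \eqref{eq:newton} gives
\[
\|\hat\beta-\beta^*\|\le2\|S\|/\lambda\pto0 .
\]
Inserting this bound into the right side of \eqref{eq:newton} and using $H^{-1}\pto\Omega^{-1}$ proves the first equation in \eqref{eq:master}.

\medskip\noindent\emph{Part (ii).}
The ratio $\|\Delta(\theta)-\dot G(\theta-\theta^*)\|/\|\theta-\theta^*\|$ tends to zero pointwise as $\theta\to\theta^*$. On a ball in $\mathcal N$ centered at $\theta^*$, the mean value theorem for each $g_j$ bounds it by the integrable variable $2B\sum_{j\in\K}\sup_{\mathcal N}\|\nabla_\theta g_j\|$. Dominated convergence gives $\mu(\theta)=\Gamma(\theta-\theta^*)+o(\|\theta-\theta^*\|)$. Since $\E_n\xi=O_{\mathrm P}(n^{-1/2})$ and $\hat\theta-\theta^*=O_{\mathrm P}(m^{-1/2})$, \eqref{eq:master} becomes
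\begin{equation}\label{eq:linear}
\hat\beta-\beta^*=\Omega^{-1}\big(\E_n\xi+\Gamma(\hat\theta-\theta^*)\big)+\oP(n^{-1/2}+m^{-1/2}).
\end{equation}
Multiplying by $\sqrt n$ and using $n/m\to\rho$ gives the stated expansion. Finally, $\sqrt n\,\E_n\xi\rightsquigarrow N(0,J)$ by the central limit theorem, and this vector is independent of $\sqrt m(\hat\theta-\theta^*)\rightsquigarrow N(0,\Lambda)$. The limit follows from Slutsky's lemma. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:newton}.}
Let $h\in\R^d$ and $a=2B\|h\|$. Since $\|\nabla_\beta\log\sigma_j\|\le2B$, each ratio $\sigma_j(x;\beta_0+h)/\sigma_j(x;\beta_0)$ lies in $[e^{-a},e^a]$. By \eqref{eq:var},
\begin{equation}\label{eq:compare}
e^{-a}H\;\preceq\;\E_nA(x;\beta_0+h)\;\preceq\;e^aH .
\end{equation}
By \eqref{eq:deriv}, $\nabla\widehat Q(\beta_0+h)=S-Mh$, where $M=\int_0^1\E_nA(x;\beta_0+th)\,dt$. The inequality $e^a\ge1+a$ rearranges to $\int_0^1e^{-at}\,dt\ge(1+a)^{-1}$, so
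\begin{equation}\label{eq:sandwich}
(1+a)^{-1}H\;\preceq\;M\;\preceq\;e^aH .
\end{equation}
Inversion reverses the order of positive definite matrices, and $e^{-a}\ge1-a$. Therefore
\[
-aH^{-1}\;\preceq\;M^{-1}-H^{-1}\;\preceq\;aH^{-1}.
\]
If $\beta_0+h$ is a maximizer, then $h=M^{-1}S$. Hence $\|h-H^{-1}S\|\le a\|S\|/\lambda=\kappa\|h\|$, which is \eqref{eq:newton}.

Now let $\kappa<1$. By \eqref{eq:sandwich}, the outward derivative of $\widehat Q$ at $\beta_0+h$ is
\[
\frac{h^\top(S-Mh)}{\|h\|}\;\le\;\|S\|-\frac{\lambda\|h\|}{1+a}\;=\;\frac{\lambda}{2B}\Big(\kappa-\frac a{1+a}\Big).
\]
This is negative outside a large ball, so $\widehat Q$ attains its maximum. The maximizer is unique because \eqref{eq:compare} makes $\widehat Q$ strictly concave. \hfill$\blacksquare$

\subsection{Additional Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:approx}.}
Take $\beta_0=\beta^*$. With probability tending to one, $\hat\beta$ maximizes $\widehat Q$, $\|\hat\beta-\beta^*\|\le1$ and $\lambda\ge\lambda_{\min}(\Omega)/2$. On this event, \eqref{eq:compare} gives $-\nabla^2\widehat Q\succeq\gamma I$ on the unit ball around $\hat\beta$, where $\gamma=e^{-4B}\lambda_{\min}(\Omega)/2$. Since $\nabla\widehat Q(\hat\beta)=0$ and $\widehat Q$ decreases along rays from $\hat\beta$,
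\[
\varepsilon\;\ge\;\widehat Q(\hat\beta)-\widehat Q(\tilde\beta)\;\ge\;\frac\gamma2\min\{\|\tilde\beta-\hat\beta\|^2,\,1\}.
\]
Thus $\tilde\beta-\hat\beta$ is $\oP(1)$ if $\varepsilon=\oP(1)$, and is $\oP(n^{-1/2})$ if $\varepsilon=\oP(1/n)$.

For the last claim, let $\tilde\beta=\hat\beta+n^{-1/4}u$ for a fixed unit vector $u$. Taking $b=0$ in \eqref{eq:var} shows that $A\preceq B^2I$, so on the same event $\sup\widehat Q-\widehat Q(\tilde\beta)\le B^2/(2\sqrt n)$. Yet under Assumption~\ref{as:2}, $\sqrt n\,\|\tilde\beta-\beta^*\|\to\infty$ in probability. \hfill$\blacksquare$

\end{document}
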